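\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Lat}{\mathbb L}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\MCErr}{\operatorname{MCErr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\SCb}{\operatorname{SC}^{\mathrm{bin}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

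\title{Sharp Sample Complexity of Multicalibration for Multilevel Properties\\ and Its Dependence on the Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilevel property consists of $k$ features of a conditional outcome law, each identifiable given its predecessors. Lu, Balasubramanian, Podkopaev, and Kasiviswanathan showed that multicalibrating such a property to error $\eps$ over polynomially many groups takes between $\eps^{-(k+2)}/\log^{k+2}(1/\eps)$ and $\eps^{-(k+2)}$ samples, up to constants. We close this gap. Under their regularity conditions, for every group budget $B\ge\log^3(1/\eps)$ and failure probability $\delta\le1/3$, the sample complexity is
\[
\Theta\bigl(\eps^{-(k+2)}+\eps^{-2}\log(B/\delta)\bigr).
\]
We also treat all smaller budgets. With $B$ groups valued in $[0,1]$, even randomized predictors need $\Omega(\eps^{-(k+2)+O(B^{-1/3})})$ samples, so a constant number of groups forces an exponent arbitrarily close to $k+2$. Conversely, under an additional condition met by all the canonical examples, $O(B\log(1/\eps)\,\eps^{-(k+2)+\widetilde\Omega(B^{-1/2})})$ samples suffice for constant $\delta$. The full rate therefore requires $\log^{2-o(1)}(1/\eps)$ groups. The results include ordinary mean multicalibration as the case $k=1$.
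\end{abstract}

\tableofcontents

\section{Introduction}

A predictor is multicalibrated if its residuals average to zero among the individuals who receive any given prediction, even after the population is reweighted by any group from a prescribed family~\cite{HKRR}. Some quantities can be calibrated only in the company of others. A variance must be reported together with a mean, and a conditional value at risk (CVaR) together with a quantile~\cite{Jung,Scope}. Lu, Balasubramanian, Podkopaev, and Kasiviswanathan~\cite{LBPK} formalized this through $k$-level properties. Under regularity conditions, and for polynomially many groups, they proved that the number $n$ of samples needed for error $\eps$ satisfies
\begin{equation}\label{eq:previous}
\frac{\eps^{-(k+2)}}{\log^{k+2}(1/\eps)}\ \lesssim\ n\ \lesssim\ \eps^{-(k+2)}.
\end{equation}
Their hard instance has $O(\log^3(1/\eps))$ binary groups.

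Two questions remain. The first is which side of \eqref{eq:previous} is correct. The logarithm is the cost of writing threshold functions as linear combinations of groups, and a learner might conceivably exploit that cost. The second is how many groups it takes to make the problem hard. One group can be handled by a single well-estimated prediction, whereas polylogarithmically many force the learner to resolve nearly $\eps^{-k}$ predictions. Collina, Lu, Noarov, and Roth~\cite{CLNR} ask for the joint dependence on $\eps$ and the number of groups already for scalar means. We answer the first question completely. For the second, we show that the exponent with $B$ groups is $k+2-B^{-\Theta(1)}$.

\subsection{Main Results}

Let $\SC(\eps,\delta,B)$ be the minimax sample complexity for error $\eps$, failure probability $\delta$, and at most $B$ groups. As in~\cite{LBPK}, predictors may be randomized and groups take values in $[0,1]$. Write $\SCb$ for the same quantity with binary groups. All constants below are independent of $\eps$, $\delta$, and $B$.

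\paragraph{Lower Bound.}
For every $B\ge1$, Theorem~\ref{thm:lower} gives
\[
\SC(\eps,\delta,B)\ \gtrsim\ \eps^{-(k+2)+CB^{-1/3}}+\eps^{-2}\log(B/\delta).
\]
The same bound holds for $\SCb$ with $\sqrt{\log(1/\eps)/B}$ in place of $B^{-1/3}$. When $B\ge\log^3(1/\eps)$, both corrections to the exponent cost only a constant factor, so the loss in \eqref{eq:previous} disappears. The exponent $k+2-o(1)$ already holds for any number of groups that tends to infinity, and for $\omega(\log(1/\eps))$ binary groups. Our hypothesis is implied by that of~\cite{LBPK}.

\paragraph{Upper Bound.}
A high-probability version of the upper bound in~\cite{LBPK} matches this lower bound for all $B\ge\log^3(1/\eps)$. For smaller families we give a new learner. If the expected residual is Lipschitz and its last coordinate has the sign of the last prediction error, Theorem~\ref{thm:upper} gives
\[
\SC(\eps,\delta,B)\ \lesssim\ B\log(1/\eps)\,\eps^{-(k+2)+c/\sqrt{B\log(2B)}}+\eps^{-2}\log(B/\delta).
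\]
For constant $\delta$, this is $o(\eps^{-(k+2)})$ whenever $B\le c\log^2(1/\eps)/(\log\log(1/\eps))^3$. A polylogarithmic number of groups is thus necessary for the sharp lower bound. We do not close the gap between $B^{-1/3}$ and $B^{-1/2}$, and we make no claim about the running time of the new learner.

\paragraph{Canonical Properties.}
All of these bounds apply to the three examples of~\cite{LBPK}. With polynomially many groups, the sample complexity is $\Theta(\eps^{-4})$ for mean and mean absolute deviation, $\Theta(\eps^{-4})$ for quantile and CVaR, and $\Theta(\eps^{-5})$ for mean, variance, and skewness. For scalar means it is $\Theta(\eps^{-3})$.

\subsection{Proof Overview}

\paragraph{Lower Bound.}
Following~\cite{CLNR,LBPK}, we hide one sign at each context and show that a multicalibrated predictor reveals most of the signs. Those papers bound the full prediction error. We bound only the error truncated at the spacing between contexts, which is enough for decoding. A test for the truncated error may decay like the reciprocal of the distance. It then has a Fourier representation of bounded total mass, so no logarithm is lost.

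To keep the family small, we sample frequencies from this representation. Sampling creates noise at long range, which we dominate with a small multiple of a second test that points away from the truth at every distance. For the second test we place the contexts on a Cantor set with $T$ digits of $\ell$ bits per coordinate. One digit needs $O(\ell^3)$ groups. All $T$ digits can share these groups, because the large cross terms between digits depend on the context alone or on the prediction alone and can be subtracted. Each digit costs a constant factor in the final bound.

\paragraph{Upper Bound.}
A predictor with fewer values needs fewer samples, so we thin the grid by a factor $M$ in the last coordinate. By duality, the obstruction to thinning is a matrix of rank at most $B$ whose entries have the sign pattern of an order relation and whose diagonal entries have magnitude at least $1/M$. We prove that such a matrix has at most $(2M)^{O(\sqrt{B\log(2B)})}$ rows. Hence every dual solution obstructs only a few segments of the grid, and it suffices to keep full resolution on the segments of large probability. The learner finds these segments by forecasting a surrogate outcome law for each context.

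\subsection{Related Work}

\paragraph{Multicalibration and Sample Complexity.}
The closest result is \eqref{eq:previous}, from Theorem~3.2 and Corollary~4.9 of~\cite{LBPK}. It builds on the bound $\Omega(\eps^{-3}/\log^3(1/\eps))$ for scalar properties in~\cite{CLNR} and on the Walsh groups introduced for the online problem in~\cite{CLNRonline}. Noarov and Roth~\cite{NR} attain the scalar rate with deterministic predictors, up to logarithmic factors. For scalar means, a lower bound of order $\eps^{-2}\log B$ holds already for multiaccuracy; see Lu, Noarov, and Roth~\cite{LNR}, who study large group budgets. Okoroafor~\cite{Oko} proves a lower bound $\Omega(d\eps^{-3})$, with no logarithmic loss, for classes of VC dimension $d$. That bound concerns swap multicalibration, a stronger requirement.

\paragraph{Low-Rank Approximation.}
Alon, Lee, Shraibman, and Vempala~\cite{ALSV} placed the approximate rank of the $N\times N$ triangular matrix between $\log^2N$ and $\log^3N$. The same two exponents appear in our bounds. Hilbert's inequality is a classical tool for that matrix; see~\cite{SY}. Our matrices have no margin away from the diagonal, so we combine it with two further ideas: Gaussian tilts that reveal little information, as in Eldan's decompositions~\cite{Eldan}, and the extraction of a linear term behind Pisier's bound on the $K$-convexity constant~\cite{Pisier}. In the lower bound, sampling frequencies is the method of random Fourier features~\cite{RR}, and sharing coordinates among scales is borrowed from Assouad's embedding theorem~\cite{Assouad}.

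\paragraph{Online Forecasting.}
Our forecaster combines exponential weights with a minimax step, as in~\cite{NRRX,LBPK}. Using it to produce surrogate laws that fool a finite family of tests is a form of outcome indistinguishability~\cite{OI}.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model. The lower bound is in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:examples} applies both to the examples.

\section{Basic Setup}\label{sec:setup}

\subsection{Sequential Conditional Identifiability}

We use the model of~\cite{LBPK} and also allow $k=1$. Let $\mathcal M$ be a class of laws on a standard Borel space $\mathcal Y$, and let $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_k$ be a product of nondegenerate compact intervals. A $k$-level property is a map $\Gamma:\mathcal M\to\mathcal P$. It comes with a measurable residual $R(p,y)\in\R^k$ whose $j$-th coordinate $R_j(p_{<j},p_j,y)$ depends only on $p_1,\dots,p_j$ and $y$. A law in the last argument denotes an expectation, which is assumed to exist. Sequential conditional identifiability means that, for all $\mu\in\mathcal M$, $j\in[k]$, and $t\in\mathcal P_j$,
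\[
R_j(\Gamma_{<j}(\mu),t,\mu)=0\iff t=\Gamma_j(\mu).
\]
We write $|\cdot|$ for the Euclidean norm and $e_k$ for the last coordinate vector. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$, $\mathcal P$, and the parameters of the assumptions in force.

\subsection{Multicalibration Error}

A distribution $\mathsf D$ on $\mathcal X\times\mathcal Y$ is $\mathcal M$-compatible if the law of $Y$ given $X$ lies in $\mathcal M$ almost surely. A randomized predictor $\Pi$ is a Markov kernel from $\mathcal X$ to $\mathcal P$. Let $(X,Y)\sim\mathsf D$, and draw $P\sim\Pi_X$ independently of $Y$ given $X$. For a measurable group $g:\mathcal X\to[0,1]$, put
\begin{equation}\label{eq:err}
\Err(\Pi;g)=\E\bigl\|\E[g(X)R(P,Y)\mid P]\bigr\|_1
=\sup_{s:\mathcal P\to[-1,1]^k}\E\bigl[g(X)\ip{s(P)}{R(P,Y)}\bigr],
\end{equation}
where $s$ is measurable. The error is infinite if $R(P,Y)$ is not integrable. For a finite family $\mathcal G$, set $\MCErr(\Pi;\mathcal G)=\max_{g\in\mathcal G}\Err(\Pi;g)$.

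\subsection{Minimax Sample Complexity}

Let $\SC(\eps,\delta,B)$ be the least $n$ for which some randomized learner has the following guarantee. For every standard Borel $\mathcal X$, every $\mathcal M$-compatible $\mathsf D$, and every family of at most $B$ groups, the learner maps $\mathcal G$ and $n$ independent samples to a predictor that satisfies $\MCErr(\Pi;\mathcal G)\le\eps$ with probability at least $1-\delta$. Restricting to $\{0,1\}$-valued groups defines $\SCb\le\SC$. The quantity studied in~\cite{LBPK} is $\SC(\eps,1/3,\lceil\eps^{-\kappa}\rceil)$ for fixed $\kappa>0$.

\section{The Lower Bound}\label{sec:lower}

\subsection{Regularity Assumptions}

We need a family of laws on which a fixed linear image of the residual points away from the truth.

\begin{assumption}[Coercive Witness Family]\label{ass:lower}
There are a cube $\mathcal R_0=b_0+[-W,W]^k\subset\mathcal P$ with $W>0$, laws $\mu_v\in\mathcal M$ for $v\in\mathcal R_0$, a matrix $\Lambda\in\R^{k\times k}$, and constants $K\ge1$ and $C_{\mathrm{KL}}$ with the following properties. Writing $Z(p,v)=\Lambda R(p,\mu_v)$, we have for all $p\in\mathcal P$ and $v,v'\in\mathcal R_0$:
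\begin{enumerate}[label=(\roman*)]
\item $\ip{p-v}{Z(p,v)}\ge|p-v|^2$;
\item $|Z(p,v)|\le K|p-v|$;
\item $\KL(\mu_v\|\mu_{v'})\le C_{\mathrm{KL}}|v-v'|^2$.
\end{enumerate}
\end{assumption}

\begin{lemma}[Comparison of Assumptions]\label{lem:compare}
Assumption~3.1 of~\cite{LBPK} implies Assumption~\ref{ass:lower}.
\end{lemma}

\begin{proof}
That assumption provides laws $\mu_v$, indexed by a nondegenerate rectangle, which satisfy (iii) and $\Gamma(\mu_v)=v$. With $d=p-v$, its remaining conditions give
\begin{gather*}
d_jR_j(v_{<j},p_j,\mu_v)\ge c_{\mathrm{anti}}d_j^2,\qquad
|R_j(v_{<j},p_j,\mu_v)|\le C_{\mathrm{lip}}|d_j|,\\
|R_j(p_{<j},p_j,\mu_v)-R_j(v_{<j},p_j,\mu_v)|\le C_{\mathrm{prev}}\sum_{i<j}|d_i|.
\end{gather*}
The last two bounds give (ii) for any fixed $\Lambda$. The first and third, with Young's inequality, give
$d_jR_j(p_{<j},p_j,\mu_v)\ge\frac12c_{\mathrm{anti}}d_j^2-C'\sum_{i<j}d_i^2$ for a constant $C'$. Define $\lambda_k,\dots,\lambda_1$ successively by $\frac12c_{\mathrm{anti}}\lambda_i=1+C'\sum_{j>i}\lambda_j$. Then $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ satisfies (i).
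\end{proof}

\subsection{Main Result}

\begin{theorem}[Lower Bound for Every Group Budget]\label{thm:lower}
Under Assumption~\ref{ass:lower}, there are $c,C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$, $0<\delta\le1/3$, and integers $B\ge1$,
\begin{align*}
\SC(\eps,\delta,B)&\ge c\Bigl(\eps^{-(k+2)+CB^{-1/3}}+\eps^{-2}\log(B/\delta)\Bigr),\\
\SCb(\eps,\delta,B)&\ge c\Bigl(\eps^{-(k+2)+C\sqrt{\log(1/\eps)/B}}+\eps^{-2}\log(B/\delta)\Bigr).
\end{align*}
\end{theorem}

The proof occupies the rest of this section.

\subsection{The Candidate Distributions}

Let $A=\lceil20\sqrt k\,K\rceil$. Fix integers $\ell,T\ge1$, and put $q=2^\ell$ and $\Delta_a=W(A^2q)^{-a}$. A context is a string $x=(x_1,\dots,x_T)$ of digits $x_a\in\{0,\dots,q-1\}^k$, so $|\mathcal X|=q^{kT}$. For $0<\eta\le\Delta_T/A^2$ and $\theta\in\{\pm1\}^{\mathcal X}$, define
\[
b(x)=b_0+\sum_{a=1}^T\Delta_ax_a,\qquad v_\theta(x)=b(x)+\eta\theta_xe_k .
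\]
The map $x\mapsto b(x)$ is injective. Summing a geometric series gives
\begin{equation}\label{eq:tail}
\Bigl\|v_\theta(x)-b_0-\sum_{a\le s}\Delta_ax_a\Bigr\|_\infty\le\frac{3\Delta_s}{A^2}\qquad(0\le s\le T).
\end{equation}
In particular $v_\theta(x)\in\mathcal R_0$. Under $\mathsf D_\theta$, the context $X$ is uniform and $Y$ has conditional law $\mu_{v_\theta(X)}$.

We also expand predictions into digits. Let $\Lat=A^{-2}\Z^k$. If $z\in\R^k$ is within $\ell_\infty$-distance $1/A$ of a point of $\Z^k$, let $\rnd z$ be that point. Otherwise, let $\rnd z$ be a nearest point of $\Lat$, with a fixed rule for ties. Then $\|\rnd z-z\|_\infty\le1/A$. Moreover, for $u\in\Z^k$, we have $\rnd z=u$ exactly when $\|z-u\|_\infty\le1/A$. This rounding nearly preserves directions as seen from integer points.

\begin{lemma}[Rounded Directions]\label{lem:round}
Let $p\in\mathcal P$ and $v\in\mathcal R_0$. Suppose $p-v=\Delta(z-u-e)$, where $\Delta>0$, $u\in\Z^k$, and $\|e\|_\infty\le3/A^2$. If $w=\rnd z-u$ is nonzero, then
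\[
\Delta|w|\le2|p-v|,\qquad \ip{w}{Z(p,v)}\ge\tfrac14|w|\,|p-v|.
\]
\end{lemma}

\begin{proof}
Put $\tau=\|z-u\|_\infty$. Since $w\ne0$, we have $\tau>1/A$, so $\|e\|_\infty\le3\tau/A$ and $|z-u-e|\ge\tau/2$. If $\rnd z\in\Z^k$, then $\tau\ge1/2$. Otherwise $\|\rnd z-z\|_\infty\le A^{-2}$. In both cases $\|\rnd z-z\|_\infty\le2\tau/A$. Therefore
\[
|\Delta w-(p-v)|=\Delta\bigl|\rnd z-z+e\bigr|\le\frac{5\sqrt k\,\Delta\tau}{A}\le\frac{|p-v|}{2K}.
\]
This gives the first claim. Conditions (i) and (ii) then give $\ip{\Delta w}{Z(p,v)}\ge\frac12|p-v|^2\ge\frac14\Delta|w|\,|p-v|$.
\end{proof}

The digits $u_1,\dots,u_T\in\Lat$ of $p\in\mathcal P$ are defined by
\[
z_1=(p-b_0)/\Delta_1,\qquad u_a=\rnd{z_a},\qquad z_{a+1}=A^2q\,(z_a-u_a).
\]
For each $s\in[T]$ they satisfy
\begin{equation}\label{eq:digits}
p=b_0+\sum_{a<s}\Delta_au_a+\Delta_sz_s.
\end{equation}
Since $\mathcal P$ is bounded, there is a constant $C_1\ge1$ such that every $x_a$, $u_a$, and $z_a$ has norm at most $C_1q/2$.

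\subsection{Approximation of Vector Fields with Trigonometric Sums}

\begin{lemma}[Three Short Trigonometric Sums]\label{lem:kernels}
There is an absolute constant $c_0\in(0,1)$ such that, for every $m\ge1$, there are sums
\[
G(d)=\frac1m\sum_{i=1}^m\alpha_i\sin\ip{\xi_i}{d},\quad
F(d)=\frac1m\sum_{i=1}^m\alpha'_i\sin\ip{\xi'_i}{d},\quad
E(d)=\frac1m\sum_{i=1}^m\cos\ip{\xi''_i}{d},
\]
with $\alpha_i,\alpha_i'\in\R^k$, $|\alpha_i|\le C\ell$, and $|\alpha'_i|\le C$, such that for all nonzero $d\in\Lat$,
\begin{equation}\label{eq:noise}
\frac1\ell\Bigl|G(d)-\varphi(|d|)\frac{d}{|d|}\Bigr|
+\Bigl|F(d)-\frac{d}{1+|d|^2}\Bigr|+|E(d)|
\le C\sqrt{\frac{\log(2+|d|)}{m}}.
\end{equation}
Here $\varphi$ takes values in $[0,1]$, and $\varphi\ge c_0$ on $[A^{-2},C_1q]$.
\end{lemma}

\begin{proof}
For a standard Gaussian vector $\zeta\in\R^k$ and $t>0$,
\[
d\,e^{-t|d|^2}=(2t)^{-1/2}\,\E\bigl[\zeta\sin\ip{\sqrt{2t}\,\zeta}{d}\bigr].
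\]
Integrate against a weight $\lambda(t)\ge0$ and normalize the resulting measure on pairs $(t,\zeta)$. This writes $\int\lambda(t)\,d\,e^{-t|d|^2}\,\mathrm dt$ as $\E[\alpha\sin\ip{\xi}{d}]$ for a random pair $(\alpha,\xi)$ with
\[
|\alpha|=\E|\zeta|\int\lambda(t)(2t)^{-1/2}\,\mathrm dt.
\]
The weight $e^{-t}$ gives the field $d/(1+|d|^2)$, with $|\alpha|\le C$. The weight $(\pi t)^{-1/2}$ on $[t_0,t_1]=[(C_1q)^{-2},2A^4]$ gives $|\alpha|\le C\log(t_1/t_0)\le C\ell$ and the field $\varphi(|d|)d/|d|$, where
\[
\varphi(r)=\int_{t_0r^2}^{t_1r^2}(\pi t)^{-1/2}e^{-t}\,\mathrm dt\le1.
\]
For $A^{-2}\le r\le C_1q$, the range of integration contains $[1,2]$, so $\varphi(r)\ge c_0$. Finally, if $\xi$ is uniform on $[-\pi A^2,\pi A^2]^k$, then $\E\cos\ip{\xi}{d}=0$ for all nonzero $d\in\Lat$.

Replace each of the three expectations by an average of $m$ independent samples. By Hoeffding's inequality in each coordinate, \eqref{eq:noise} fails at a given $d$ with probability at most $6k(2+|d|)^{-C'}$. Here $C'$ can be made arbitrarily large by increasing $C$. For large $C'$, these probabilities sum over $\Lat$ to less than one.
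\end{proof}

Set $\rho=c_0/(200K)$ and $m=C_2\ell^3$, where the integer $C_2$ is a large constant. For $|d|\le C_1q$ we have $\log(2+|d|)\le C\ell$. Hence, if $C_2$ is large enough,
\begin{equation}\label{eq:G}
\Bigl|G(d)-\varphi(|d|)\frac d{|d|}\Bigr|\le\rho,\qquad |G(d)|\le2
\qquad(d\in\Lat,\ 0<|d|\le C_1q).
\end{equation}
Note also that $G(0)=F(0)=0$ and $E(0)=1$.

\subsection{The Group Family}

A \emph{test} is a vector-valued function $t(p,x)=\sum_i\beta_i(p)\phi_i(x)$ with finitely many \emph{features} $\phi_i:\mathcal X\to[-1,1]$ and measurable coefficients $\beta_i$. Its \emph{cost} is $\sum_i\sup_p|\beta_i(p)|$. The groups of a test are the constant $1$ and the functions $g_i=(1+\phi_i)/2$. Suppose $t$ is $\R^k$-valued and $\mathcal G$ contains its groups. Writing $\phi_i=2g_i-1$ and applying \eqref{eq:err} to a multiple of $\Lambda^\top\beta_i$ gives, under $\mathsf D_\theta$,
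\begin{equation}\label{eq:cost}
\E\ip{t(P,X)}{Z(P,v_\theta(X))}\le3\|\Lambda\|\operatorname{cost}(t)\,\MCErr(\Pi;\mathcal G).
\end{equation}

For a prediction $p$ with digits $u_a$ and a context $x$, define
\begin{align*}
U(p,x)&=\sum_{a,a'}\rho^{a+a'}G(u_a-x_{a'})-\sum_{a<a'}\rho^{a+a'}G(x_a-x_{a'})-\sum_{a>a'}\rho^{a+a'}G(u_a-u_{a'}),\\
d(p,x)&=\rnd{(p-b_0)/\Delta_T}-(b(x)-b_0)/\Delta_T,
\end{align*}
where $a,a'\in[T]$. Since $(b(x)-b_0)/\Delta_T\in\Z^k$, we have $d(p,x)\in\Lat$. Let
\[
\mathbf t=(t_1,t_2,t_3)=\bigl(U/\ell,\ F\circ d,\ E\circ d\bigr).
\]
This function does not depend on $\theta$ or $\eta$.

\begin{lemma}[Number of Groups]\label{lem:groups}
The function $\mathbf t$ is a test with $O(\ell^3)$ features and cost $O(1)$. For each fixed $c'>0$, there is also a test $\mathbf t'$ with $O(\ell^3T)$ features, all valued in $\{\pm1\}$, that has cost $O(1)$ and satisfies $|\mathbf t-\mathbf t'|\le c'\rho^{2T}/\ell$ everywhere.
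\end{lemma}

\begin{proof}
By the addition formula for the sine, the first sum in $U$ is a combination of the $2m$ features
\[
\sum_{a}\rho^a\cos\ip{\xi_i}{x_a},\qquad\sum_{a}\rho^a\sin\ip{\xi_i}{x_a}.
\]
Since $\sum_a\rho^a\le1$, these lie in $[-1,1]$, and their coefficients have norm at most $C\ell/m$. The second sum is a function of $x$ of norm at most $2$, so it needs $k$ features. The third is a function of $p$ of norm at most $2$, so it needs only the constant feature. The addition formulas also express each of $t_2$ and $t_3$ through $2m$ features at cost $O(1)$. Thus $\mathbf t$ has $m'=6m+k+1$ features and cost at most a constant $M$.

For the second claim, split the $i$-th term into $\lceil m'\sup|\beta_i|/M\rceil$ equal terms. This leaves at most $2m'$ terms, each with coefficient at most $M/m'$. Fix an integer $r\ge1$. The numbers $(2^r-1)^{-1}\sum_{j=0}^{r-1}2^j\sigma_j$, with $\sigma_j\in\{\pm1\}$, form an evenly spaced grid from $-1$ to $1$. Independently for each term and each context, round the feature without bias to an adjacent grid point. Then replace it by its $r$ signs. The resulting test $\mathbf t'$ has at most $2m'r$ features and cost at most $M$.

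The coefficients depend on $p$ only through its digits and $\rnd{(p-b_0)/\Delta_T}$. There are therefore at most $2^{C\ell T}$ distinct pairs of a coefficient array and a context. Hoeffding's inequality and a union bound give a rounding for which
\[
\sup|\mathbf t-\mathbf t'|\le C2^{-r}\sqrt{\ell T/m'}\le C2^{-r}\sqrt T/\ell.
\]
Take $r$ to be a large constant multiple of $T$.
\end{proof}

\subsection{From Multicalibration to Prediction Accuracy}

Although all digits share the same features, $U$ is governed by the first digit at which the prediction and the context differ.

\begin{lemma}[The First Wrong Digit Dominates]\label{lem:first}
If $u_a=x_a$ for all $a$, then $U(p,x)=0$. Otherwise, let $s$ be the least index with $u_s\ne x_s$. Then, with $v=v_\theta(x)$,
\[
\ip{U(p,x)}{Z(p,v)}\ge\frac{c_0}{8}\rho^{2s}|p-v|.
\]
\end{lemma}

\begin{proof}
Set $s=T+1$ if all digits agree. Consider a pair $(a,a')$ with $\min(a,a')<s$. If $a<a'$, then $u_a=x_a$, and its term in the first sum cancels against the second sum. If $a>a'$, then $x_{a'}=u_{a'}$, and it cancels against the third. If $a=a'$, the term is a multiple of $G(0)=0$. This proves the first claim.

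Now let $s\le T$ and $w=u_s-x_s$. The pairs with $a,a'\ge s$, other than $(s,s)$, contribute at most $4\rho^{2s}((1-\rho)^{-2}-1)\le24\rho^{2s+1}$ in norm. By \eqref{eq:G},
\[
\Bigl|U(p,x)-\rho^{2s}\varphi(|w|)\frac w{|w|}\Bigr|\le25\rho^{2s+1}.
\]
By \eqref{eq:tail} and \eqref{eq:digits}, Lemma~\ref{lem:round} applies with $\Delta=\Delta_s$, $z=z_s$, and $u=x_s$. The inner product is therefore at least $\rho^{2s}(c_0/4-25K\rho)|p-v|$, and $25K\rho=c_0/8$.
\end{proof}

\begin{proposition}[Multicalibration Controls Truncated Error]\label{prop:accuracy}
There is a family of $O(\ell^3)$ groups, and a family of $O(\ell^3T)$ binary groups, such that the following holds with either family as $\mathcal G$. For every $\theta$ and every predictor $\Pi$, under $\mathsf D_\theta$,
\[
\E\min\{|P-v_\theta(X)|,\Delta_T\}\le C_3\,\rho^{-2T}\MCErr(\Pi;\mathcal G).
\]
The constant $C_3$ does not depend on $\ell$, $T$, or $\eta$.
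\end{proposition}

\begin{proof}
For each $p$, at most one context $x$ satisfies $d(p,x)=0$. If it exists and $p\ne v_\theta(x)$, let $\nu_\theta(p)$ be the unit vector in the direction $p-v_\theta(x)$. Otherwise put $\nu_\theta(p)=0$. With $\gamma=\rho^{2T}$, define
\[
t=t_1+\gamma\,t_2+\gamma\,t_3\,\nu_\theta .
\]
This test has the same features as $\mathbf t$ and has cost $O(1)$. Fix $(p,x)$, and abbreviate $d=d(p,x)$, $r=|p-v_\theta(x)|$, and $Z=Z(p,v_\theta(x))$. We claim that
\begin{equation}\label{eq:pointwise}
\ip{t(p,x)}{Z}\ge c\,\gamma\Bigl(\min\{r,\Delta_T\}+\frac r\ell\Bigr).
\end{equation}

If $d=0$, then $t_2=0$ and $t_3=1$, while $\ip{t_1}{Z}\ge0$ by Lemma~\ref{lem:first}. Condition (i) gives $\ip tZ\ge\gamma r$, which implies \eqref{eq:pointwise}.

Suppose $d\ne0$. The digits cannot all agree, since then \eqref{eq:digits} would give $\|p-b(x)\|_\infty\le\Delta_T/A$ and hence $d=0$. Let $s$ be the first disagreement. Lemma~\ref{lem:round}, with $\Delta=\Delta_T$ and $w=d$, gives $\Delta_T|d|\le2r$ and
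\[
\Bigl\langle\frac{d}{1+|d|^2},Z\Bigr\rangle\ge\frac{|d|\,r}{4(1+|d|^2)}\ge\frac{|d|^2}{1+|d|^2}\cdot\frac{\Delta_T}8\ge c\Delta_T.
\]
The last step uses $|d|\ge A^{-2}$. By \eqref{eq:tail} and \eqref{eq:digits}, $r\le Cq\Delta_s$. Thus $|d|\le Cq(A^2q)^{T-s}$ and $\log(2+|d|)\le C\ell(T-s+1)$. Lemma~\ref{lem:first}, the estimate \eqref{eq:noise}, and condition (ii) now yield
\[
\ip tZ\ge\frac{c_0}{8}\rho^{2s}\frac r\ell+c\gamma\Delta_T-\frac{C}{\sqrt{C_2}}\,\rho^{2T}\sqrt{T-s+1}\,\frac r\ell ,
\]
where $C$ does not depend on $C_2$. Since $\rho^{2(T-s)}\sqrt{T-s+1}\le1$, the subtracted term is at most half of the first term once $C_2$ is large enough. This proves \eqref{eq:pointwise}.

Integrating \eqref{eq:pointwise} and applying \eqref{eq:cost} proves the proposition for the groups of $\mathbf t$. If we build $t$ from $\mathbf t'$ instead, then $\ip tZ$ changes by at most $3c'K\gamma r/\ell$. For small $c'$, the term $r/\ell$ in \eqref{eq:pointwise} absorbs this change. The groups of $\mathbf t'$ are binary.
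\end{proof}

\subsection{Recovering the Sign Assignment}

The next lemma is Assouad's hypercube argument; see~\cite{Tsy}. It applies to any finite context space $\mathcal X$ and any map $x\mapsto b(x)$ with $b(x)\pm\eta e_k\in\mathcal R_0$, where $v_\theta$ and $\mathsf D_\theta$ are defined as before.

\begin{lemma}[Accurate Prediction Requires Many Samples]\label{lem:assouad}
Suppose that, for every $\theta$, a learner given $n$ samples from $\mathsf D_\theta$ returns with probability at least $2/3$ a predictor satisfying
\begin{equation}\label{eq:accurate}
\Prob\bigl[|P-v_\theta(X)|\ge\eta\bigr]\le\tfrac1{10}.
\end{equation}
Then $n\ge c|\mathcal X|/\eta^2$.
\end{lemma}

\begin{proof}
Estimate $\theta_x$ by drawing $P\sim\Pi_x$ and taking the sign of the last coordinate of $P-b(x)$, with ties broken arbitrarily. The estimate is correct when $|P-v_\theta(x)|<\eta$. For uniform $\theta$ and $x$, it is therefore wrong with probability at most $\frac13+\frac1{10}=\frac{13}{30}$.

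If $\theta$ and $\theta'$ differ only at $x$, then $\KL(\mathsf D_\theta^n\|\mathsf D_{\theta'}^n)\le4C_{\mathrm{KL}}n\eta^2/|\mathcal X|$. Condition on the other signs and apply Pinsker's inequality. Every estimate of $\theta_x$ is then wrong with probability at least $\frac12\bigl(1-\sqrt{2C_{\mathrm{KL}}n\eta^2/|\mathcal X|}\bigr)$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}[The Cost of Many Groups and High Confidence]\label{lem:logterm}
For small $\eps$, all $\delta\le1/3$, and all $B\ge1$, we have $\SCb(\eps,\delta,B)\ge c\,\eps^{-2}\log(B/\delta)$.
\end{lemma}

\begin{proof}
Take $N=\lfloor\log_2(B+1)\rfloor\ge1$ contexts, let $b(x)=b_0$ for all of them, and let $\mathcal G$ consist of the indicators of all nonempty subsets. On each of the sets $\{x:\theta_x=1\}$ and $\{x:\theta_x=-1\}$, the outcome law is constant. Applying \eqref{eq:err} to these sets gives
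\[
\E\|R(P,\mu_{v_\theta(X)})\|_1\le2\MCErr(\Pi;\mathcal G).
\]
Condition (i) implies $|p-v|\le|Z(p,v)|\le C\|R(p,\mu_v)\|_1$. Thus error at most $\eps$ implies \eqref{eq:accurate} when $\eta$ is a large constant multiple of $\eps$. Lemma~\ref{lem:assouad} gives $n\ge cN\eps^{-2}$.

Now use one context and the single group $1$. A predictor cannot satisfy \eqref{eq:accurate} for both values of $\theta$. The learner therefore distinguishes the two distributions with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality~\cite{Tsy} gives $2\delta\ge\frac12\exp(-4C_{\mathrm{KL}}n\eta^2)$, so $n\ge c\eps^{-2}\log(1/(4\delta))$. Combining this with the first bound proves the claim.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:logterm} supplies the second term of both bounds. For the first term, let $L=\log_2(1/\eps)$, fix $T\ge1$, and set $\eta=10C_3\rho^{-2T}\eps$. There is a constant integer $\ell_0\ge0$ such that $\eta\le\Delta_T/A^2$ whenever $(\ell+\ell_0)T\le L$.

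Suppose $L/T\ge\ell_0+1$, and take $\ell=\lfloor L/T\rfloor-\ell_0$. By Proposition~\ref{prop:accuracy} and Markov's inequality, multicalibration error at most $\eps$ implies \eqref{eq:accurate}. Since $\ell T\ge L-(\ell_0+1)T$, Lemma~\ref{lem:assouad} gives
\begin{equation}\label{eq:depth}
n\ge c\,2^{k\ell T}\rho^{4T}\eps^{-2}\ge c\,2^{-CT}\eps^{-(k+2)}.
\end{equation}
The instance has at most $C'(L/T)^3$ groups, or at most $C'L^3/T^2$ binary groups, for a constant $C'$. If instead $L/T<\ell_0+1$, then $2^{-k(\ell_0+1)T}\eps^{-k}\le1$. In that case the final bound in \eqref{eq:depth} follows from Lemma~\ref{lem:logterm} with one group.

For general groups, choose $T=\lceil L(C'/B)^{1/3}\rceil$. For binary groups, choose $T=\lceil L(C'L/B)^{1/2}\rceil$. In each case at most $B$ groups are used, and \eqref{eq:depth} gives the stated bound.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

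The learner first forecasts a surrogate outcome law for each context. It then converts that law into a prediction, using as few prediction values as it can.

\subsection{Regularity Assumptions}

\begin{assumption}[Regularity for the Upper Bound]\label{ass:upper}
The class $\mathcal M$ is convex, and $\|R(p,y)\|_\infty\le R_{\max}$ for all $p$ and $y$. For each integer $Q\ge1$, there is a grid $\mathcal P_Q\subset\mathcal P$ with at most $C_{\mathrm{grid}}Q^k$ points such that every $\mu\in\mathcal M$ has a point $p(\mu)\in\mathcal P_Q$ with $\|R(p(\mu),\mu)\|_\infty\le C_{\mathrm{grid}}/Q$.
\end{assumption}

This is Assumption~4.1 of~\cite{LBPK} without its topological requirements. The improvement for small families uses one more condition.

\begin{assumption}[Lipschitz Residual with an Oriented Last Level]\label{ass:oriented}
There is a constant $L_R$ such that, for all $\mu\in\mathcal M$, $p,p'\in\mathcal P$, and $t\in\mathcal P_k$,
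\[
\|R(p,\mu)-R(p',\mu)\|_\infty\le L_R\|p-p'\|_\infty,\qquad
(t-\Gamma_k(\mu))\,R_k(\Gamma_{<k}(\mu),t,\mu)\ge0.
\]
\end{assumption}

\subsection{Main Result}

\begin{theorem}[Upper Bound for Every Group Budget]\label{thm:upper}
Suppose Assumption~\ref{ass:upper} holds. Let $0<\eps\le1/3$, $0<\delta\le1/3$, and $B\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $\SC(\eps,\delta,B)\le C\bigl(\eps^{-(k+2)}+\eps^{-2}\log(B/\delta)\bigr)$.
\item $\SCb(\eps,\delta,B)\le C\eps^{-2}\bigl(2^B\log(1/\eps)+\log(1/\delta)\bigr)$.
\item If Assumption~\ref{ass:oriented} also holds, then
\[
\SC(\eps,\delta,B)\le C\Bigl(B\log(1/\eps)\,\eps^{-(k+2)+c/\sqrt{B\log(2B)}}+\eps^{-2}\log(B/\delta)\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (a) is due to~\cite{LBPK} for constant $\delta$, and part (b) extends an observation made for means in~\cite{CLNR}. The new content is part (c).

\subsection{The Online Forecaster and Its Batch Guarantee}

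Fix $Q$. The vectors $(R(p,\mu))_{p\in\mathcal P_Q}$, for $\mu\in\mathcal M$, form a bounded convex set $\mathcal K$ in a finite-dimensional space. Hence there is a finite set $\mathcal N\subset\mathcal M$ of \emph{surrogate laws} such that every $\mu\in\mathcal M$ has some $\nu\in\mathcal N$ with $\|R(p,\mu)-R(p,\nu)\|_1\le1/Q$ for all $p\in\mathcal P_Q$. The size of $\mathcal N$ will not enter the bounds.

A \emph{rule} is a measurable map $\psi:\mathcal X\times\mathcal N\to\mathcal P_Q$. A group $g$, a rule $\psi$, and a $\{\pm1\}^k$-valued function $s$ on the range of $\psi$ define the \emph{objective}
\[
f_{g,s,\psi}(x,\nu;y)=g(x)\ip{s(\psi(x,\nu))}{R(\psi(x,\nu),y)}.
\]
As usual, a law may be substituted for $y$.

\begin{lemma}[Surrogate Laws Fool Finitely Many Objectives]\label{lem:surrogate}
Let $\mathcal F$ be a finite set of objectives. From $n$ samples of an $\mathcal M$-compatible $\mathsf D$, one can construct a kernel $\sigma$ from $\mathcal X$ to $\mathcal N$ and a finitely supported distribution $\widehat{\mathsf D}$ on $\mathcal X\times\mathcal N$ with the following property. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
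\[
\E_{(X,Y)\sim\mathsf D,\ \nu\sim\sigma(X)}f(X,\nu;Y)
\le\E_{(x,\nu)\sim\widehat{\mathsf D}}f(x,\nu;\nu)+\frac2Q+C\sqrt{\frac{\log(|\mathcal F|/\delta)}n}.
\]
\end{lemma}

\begin{proof}
Process the samples in order. Before round $t$, choose a kernel $\sigma_t$. After the round, give objective $f$ the gain
\[
h_t(f)=\E_{\nu\sim\sigma_t(X_t)}\bigl[f(X_t,\nu;Y_t)-f(X_t,\nu;\nu)\bigr].
\]
The gains are bounded by $2kR_{\max}$. Exponential weights therefore provides distributions $w_t$ on $\mathcal F$, each determined by the earlier rounds, such that
\[
\max_f\sum_th_t(f)\le\sum_t\E_{f\sim w_t}h_t(f)+C\sqrt{n\log|\mathcal F|}.
\]

To define $\sigma_t(x)$, consider $\E_{f\sim w_t}\E_{\nu\sim\pi}[f(x,\nu;\mu)-f(x,\nu;\nu)]$ for distributions $\pi$ on $\mathcal N$. This expression is linear in $\pi$ and affine in the point of $\mathcal K$ that represents $\mu$. For each point of $\mathcal K$, and hence of its closure, some point mass $\pi$ makes it at most $1/Q$. By the minimax theorem, a single $\pi$ makes it at most $1/Q$ for all $\mu$. Fix a sufficiently fine finite net of distributions on $\mathcal N$, and let $\sigma_t(x)$ be its first element with worst-case value at most $2/Q$. This choice is measurable in $x$ and in the history.

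By compatibility, $\E_{f\sim w_t}h_t(f)$ has conditional mean at most $2/Q$ given the past. The Azuma--Hoeffding inequality and the regret bound give, with probability at least $1-\delta/2$,
\[
\max_f\frac1n\sum_th_t(f)\le\frac2Q+C\sqrt{\frac{\log(|\mathcal F|/\delta)}n}.
\]
Put $\sigma=\frac1n\sum_t\sigma_t$, and let $\widehat{\mathsf D}$ be the law of $(X_t,\nu)$ for uniform $t\in[n]$ and $\nu\sim\sigma_t(X_t)$. For fixed $f$, the difference
\[
\E_{(X,Y)\sim\mathsf D,\ \nu\sim\sigma(X)}f(X,\nu;Y)-\frac1n\sum_t\E_{\nu\sim\sigma_t(X_t)}f(X_t,\nu;Y_t)
\]
is an average of bounded martingale differences. By Azuma--Hoeffding and a union bound, with probability at least $1-\delta/2$ it is at most $C\sqrt{\log(|\mathcal F|/\delta)/n}$ for all $f$. Adding the two estimates proves the lemma.
\end{proof}

\subsection{Low-Rank Ladders Are Short}

A real matrix $H$, with rows and columns indexed by a finite ordered set $S$, is a \emph{ladder} if $H_{ab}\ge0$ for $a>b$ and $H_{ab}\le0$ for $a<b$. Let $\gamma_2(H)$ be the least value of $\max_a|\beta_a|\cdot\max_b|\phi_b|$ over Euclidean factorizations $H_{ab}=\ip{\beta_a}{\phi_b}$. This is a norm, and it bounds the magnitude of every entry. If $H$ has rank at most $B$, the vectors can be taken in $\R^B$. Indeed, project the $\beta_a$ onto the span of the $\phi_b$, and then project the $\phi_b$ onto the span of the new $\beta_a$.

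\begin{proposition}[Length of a Ladder]\label{prop:ladder}
There is an absolute constant $C_4$ with the following property. Let $H$ be a ladder on $S$ with rank at most $B$ and $\gamma_2(H)\le1$. If $M\ge1$ is a power of two and $|H_{aa}|\ge1/M$ for all $a$, then
\[
|S|<(2M)^{C_4\sqrt{B\log(2B)}}.
\]
\end{proposition}

We will halve $\gamma_2$ repeatedly by passing to principal submatrices. These are found through the following coupling, in which $I(\cdot\,;\cdot)$ denotes mutual information in nats.

\begin{lemma}[Gaussian Coupling]\label{lem:coupling}
Let $\beta_1,\dots,\beta_N$ lie in the unit ball of $\R^B$, and let $\ell>0$. There is a coupling of a uniform index $a\in[N]$ and a standard Gaussian vector $\zeta\in\R^B$ such that, with $\bar\beta(\zeta)=\E[\beta_a\mid\zeta]$ and $\Sigma=\E\operatorname{Cov}(\beta_a\mid\zeta)$,
\[
\E\bigl[\bar\beta(\zeta)\zeta^\top\bigr]=\sqrt\ell\,\Sigma,\qquad I(a;\zeta)\le\ell.
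\]
\end{lemma}

\begin{proof}
Minimize $\E\log\sum_a\exp(\sqrt\ell\ip{\zeta}{\beta_a}+\lambda_a)$ over vectors $\lambda$ with $\sum_a\lambda_a=0$. The function is at least $\max_a\lambda_a$, so a minimizer exists. Given $\zeta$, draw $a$ with probability proportional to $\exp(\sqrt\ell\ip\zeta{\beta_a}+\lambda_a)$. The first-order condition says that $a$ is uniform. The Jacobian of $\bar\beta$ is $\sqrt\ell\operatorname{Cov}(\beta_a\mid\zeta)$, so Gaussian integration by parts gives the first claim. Moreover,
\[
I(a;\zeta)=\E\bigl[\sqrt\ell\ip\zeta{\beta_a}+\lambda_a\bigr]-\E\log\frac1N\sum_b\exp\bigl(\sqrt\ell\ip\zeta{\beta_b}+\lambda_b\bigr).
\]
The first expectation equals $\ell\tr\Sigma\le\ell$. The second is nonnegative by Jensen's inequality.
\end{proof}

\begin{lemma}[Halving the Factorization Norm]\label{lem:halve}
Let $\Xi=2^{C_4\sqrt{B\log(2B)}}$ for a sufficiently large absolute constant $C_4$. Let $H$ be a ladder on $S$ with rank at most $B$, $\gamma_2(H)\le1$, and $|S|\ge\Xi$. Then some principal submatrix with at least $2|S|/\Xi$ rows has $\gamma_2$-norm at most $1/2$.
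\end{lemma}

\begin{proof}
Write $H_{ab}=\ip{\beta_a}{\phi_b}$ with all vectors in the unit ball of $\R^B$. Choose an integer $\ell\ge2$ of size $O(\sqrt{B\log(2B)})$ such that, with $r=\lceil\log_2\ell\rceil$,
\begin{equation}\label{eq:ell}
4\sqrt{21Br}/\ell\le1/16.
\end{equation}
Take $C_4$ large enough that $\Xi\ge2^{12}(2e^4)^\ell$. After discarding at most half of $S$, divide it into $2^\ell$ consecutive cells of a common size $N$, numbered in order. In cell $i$, apply Lemma~\ref{lem:coupling} to the vectors $\beta_a$ to obtain $\bar\beta_i$ and $\Sigma_i$. Apply it separately to the vectors $\phi_a$ to obtain $\bar\phi_i$ and $\Sigma'_i$. For an interval $J$ of cells, a subscript $J$ denotes the average over $i\in J$.

\paragraph{Nearby Cells Have Small Inner Products.}
For any $\zeta,\zeta'\in\R^B$, the number $\bar H_{ij}=\ip{\bar\beta_i(\zeta)}{\bar\phi_j(\zeta')}$ is a convex combination of entries of $H$ with row in cell $i$ and column in cell $j$. Thus $\bar H$ is a ladder. Hilbert's inequality~\cite{HLP} states that the matrix with entries $1/(i-j)$ and zero diagonal has operator norm at most $\pi$. Applying it in each coordinate gives
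\[
\sum_{i\ne j}\frac{|\bar H_{ij}|}{|i-j|}=\sum_{i\ne j}\frac{\ip{\bar\beta_i(\zeta)}{\bar\phi_j(\zeta')}}{i-j}\le\pi2^\ell .
\]
Choose a length uniformly from $1,2,4,\dots,2^{\ell-1}$, and then a uniform dyadic interval $J$ of cells of that length. The coefficient of $\bar H_{ij}$ in $\E_J\ip{\bar\beta_J(\zeta)}{\bar\phi_J(\zeta')}$ is
\[
\frac1{\ell2^\ell}\sum_{J\ni i,j}\frac1{|J|}\le\frac2{\ell2^\ell(|i-j|+1)}.
\]
Hence $|\E_J\ip{\bar\beta_J(\zeta)}{\bar\phi_J(\zeta')}|\le(2\pi+2)/\ell\le9/\ell$ for all $\zeta$ and $\zeta'$.

\paragraph{Extracting the Covariances.}
For $t\in[-1,1]$, let $\Phi(t)$ be the expectation of $\E_J\ip{\bar\beta_J(\zeta)}{\bar\phi_J(\zeta')}$ when $\zeta$ and $\zeta'$ are $t$-correlated standard Gaussian vectors. Then $|\Phi(t)|\le9/\ell$. The Hermite expansion gives $\Phi(t)=\sum_{j\ge0}\alpha_jt^j$, where $\sum_j|\alpha_j|\le1$ by Cauchy--Schwarz. By Lemma~\ref{lem:coupling},
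\[
\alpha_1=\ell\,\E_J\tr(\Sigma_J\Sigma'_J).
\]
On $[-\frac12,\frac12]$, the terms of degree above $r$ total at most $2^{-r}\le1/\ell$ in magnitude. The remaining polynomial is thus bounded there by $10/\ell$. Bernstein's inequality states that a polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ has derivative at most $r$ in magnitude at zero. After rescaling, it gives $\alpha_1\le20r/\ell$. We may therefore fix an interval $J$ with $\tr(\Sigma_J\Sigma'_J)\le20r/\ell^2$.

\paragraph{Finding a Large Cluster.}
Let $V=(\Sigma_J+\ell^{-2}\mathrm{Id})^{-1/2}$. Then $\tr(V\Sigma_JV)\le B$ and, since $\tr\Sigma'_J\le1$, also $\tr(V^{-1}\Sigma'_JV^{-1})\le21r/\ell^2$. Some cell $i\in J$ therefore satisfies
\[
\frac{\tr(V\Sigma_iV)}{B}+\frac{\tr(V^{-1}\Sigma'_iV^{-1})}{21r/\ell^2}\le2 .
\]
Draw $a$ uniformly from this cell. Given $a$, draw $\zeta$ and $\zeta'$ independently according to the two couplings for the cell. By Markov's inequality, with probability at least $1/2$ the index $a$ lies in
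\[
S_{\zeta,\zeta'}=\Bigl\{b\text{ in cell }i:\ \frac{|V(\beta_b-\bar\beta_i(\zeta))|^2}{B}+\frac{|V^{-1}(\phi_b-\bar\phi_i(\zeta'))|^2}{21r/\ell^2}\le4\Bigr\}.
\]
Conditional independence gives $I(a;\zeta,\zeta')\le I(a;\zeta)+I(a;\zeta')\le2\ell$. The conditional entropy of $a$ given $(\zeta,\zeta')$ is thus at least $\log N-2\ell$. Let $N'$ be the largest size of a set $S_{\zeta,\zeta'}$. Revealing first whether $a\in S_{\zeta,\zeta'}$ shows that the same entropy is at most $\log2+\frac12\log N'+\frac12\log N$. Hence $N'\ge Ne^{-4\ell}/4$.

\paragraph{Removing the Low-Rank Terms.}
Fix $\zeta,\zeta'$ with $|S_{\zeta,\zeta'}|=N'$, and abbreviate $\bar\beta=\bar\beta_i(\zeta)$ and $\bar\phi=\bar\phi_i(\zeta')$. We have
\[
H_{ab}=\ip{V(\beta_a-\bar\beta)}{V^{-1}(\phi_b-\bar\phi)}+\ip{\beta_a}{\bar\phi}+\ip{\bar\beta}{\phi_b}-\ip{\bar\beta}{\bar\phi}.
\]
On $S_{\zeta,\zeta'}$, the first term has $\gamma_2$-norm at most $1/16$ by \eqref{eq:ell}. The pairs $(\ip{\beta_a}{\bar\phi},\ip{\bar\beta}{\phi_a})$ lie in $[-1,1]^2$. Hence there is $S'\subset S_{\zeta,\zeta'}$, of size at least $N'/256$, on which each of these two quantities is within $1/16$ of a constant. Our choice of $\Xi$ gives $|S'|\ge2|S|/\Xi\ge2$.

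On $S'$, the matrix $H$ is therefore a constant matrix plus a matrix of $\gamma_2$-norm at most $3/16$. A ladder with at least two rows has a nonnegative entry and a nonpositive entry, so the constant has magnitude at most $3/16$. The submatrix on $S'$ thus has $\gamma_2$-norm at most $3/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Let $j=\log_2(2M)$. If $|S|\ge\Xi^j$, we can apply Lemma~\ref{lem:halve} $j$ times, multiplying the matrix by two after each application. This produces a nonempty principal submatrix of $H$ with $\gamma_2$-norm at most $1/(2M)$, which contradicts the bound on the diagonal.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each part, we fix a set $\mathcal F$ of objectives before seeing the data and apply Lemma~\ref{lem:surrogate}. We then use $\widehat{\mathsf D}$ to choose a set $\mathcal V\subset\mathcal P_Q$ and a distribution $\omega$ on rules with values in $\mathcal V$. For all $g\in\mathcal G$ and $s:\mathcal V\to\{\pm1\}^k$, the objectives of these rules will belong to $\mathcal F$ and satisfy
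\begin{equation}\label{eq:goal}
\E_{\psi\sim\omega}\,\E_{\widehat{\mathsf D}}\,f_{g,s,\psi}(x,\nu;\nu)\le C/Q .
\end{equation}
On context $x$, the predictor draws $\nu\sim\sigma(x)$ and $\psi\sim\omega$ independently, and outputs $\psi(x,\nu)$. Lemma~\ref{lem:surrogate} holds for all of $\mathcal F$ simultaneously. By \eqref{eq:err}, with probability at least $1-\delta$ this predictor has multicalibration error at most $C/Q+C\sqrt{\log(|\mathcal F|/\delta)/n}$. Taking $Q$ to be a suitable power of two of order $1/\eps$, with $Q\ge1/\eps$, shows that $n=O(\eps^{-2}\log(|\mathcal F|/\delta))$ samples suffice.

\paragraph{Part (a).}
Use $\mathcal V=\mathcal P_Q$ and the single rule $\psi(x,\nu)=p(\nu)$. Then \eqref{eq:goal} holds by Assumption~\ref{ass:upper}, and $\log|\mathcal F|\le\log B+CQ^k$.

\paragraph{Part (b).}
Binary groups divide $\mathcal X$ into at most $2^B$ atoms. Use all rules that depend only on the atom, with all sign functions on their ranges. Then $\log|\mathcal F|\le C2^B\log Q$. On an atom of positive $\widehat{\mathsf D}$-mass, the average $\bar\nu$ of the surrogate laws belongs to $\mathcal M$ by convexity. The rule that predicts $p(\bar\nu)$ on each such atom satisfies \eqref{eq:goal}.

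\paragraph{Part (c): The Thinned Grid.}
Put $\kappa=(C_4\sqrt{B\log(2B)}+3)^{-1}$. We prove the bound with $\kappa$ in place of $c/\sqrt{B\log(2B)}$. If $B>Q$ or $Q^\kappa<2$, it follows from part (a). Otherwise, let $M\ge1$ be the largest power of two with $2M\le Q^\kappa$. Then $M\ge Q^\kappa/4$, and the bound in Proposition~\ref{prop:ladder} is at most $Q/M^3$.

Cut each $\mathcal P_j$ into $Q$ equal intervals, and take $\mathcal P_Q$ to be the product of the sets of left endpoints. Let $p(\nu)$ be $\Gamma(\nu)$ rounded down to this grid. A \emph{line} consists of the $Q$ grid points with given first $k-1$ coordinates. Divide each line into consecutive \emph{segments} of $M$ points, ordered by the last coordinate. There are $N_0=Q^k/M$ segments in total. Let $p_I$ be the first point of segment $I$, and let $I(\nu)$ be the segment containing $p(\nu)$.

For a segment $I$ on the line of $p(\nu)$, put $\tau(I,\nu)=R_k(\Gamma_{<k}(\nu),(p_I)_k,\nu)$. The first $k-1$ expected residuals vanish at the true prefix. Assumption~\ref{ass:oriented} therefore gives
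\begin{equation}\label{eq:segments}
\|R(p(\nu),\nu)\|_1\le\frac CQ,\qquad
\|R(p_I,\nu)-\tau(I,\nu)e_k\|_1\le\frac CQ,\qquad
|\tau(I(\nu),\nu)|\le\frac{CM}Q .
\end{equation}
It also gives $\tau(I,\nu)\le0$ for $I\le I(\nu)$, and $\tau(I,\nu)\ge0$ for $I>I(\nu)$.

\paragraph{Part (c): The Rules.}
Let $\mathcal S$ be a set of at most $N_0/M$ segments. Let $\mathcal V_{\mathcal S}$ consist of all the points $p_I$ together with all points of the segments in $\mathcal S$, so that $|\mathcal V_{\mathcal S}|\le2N_0$. Let $\beta=(\beta_{I,g})$ be an array of integer multiples of $1/(BQ)$ with $\sum_g\max_I|\beta_{I,g}|\le1$, and put $h_I(x)=\sum_g\beta_{I,g}g(x)$. Define $\psi_{\mathcal S,\beta}(x,\nu)$ by the first applicable case:
\begin{enumerate}[label=(\arabic*)]
\item If $I(\nu)\in\mathcal S$, output $p(\nu)$.
\item If some segment $I$ on the line of $p(\nu)$ has either $I\le I(\nu)$ and $h_I(x)\ge0$, or $I>I(\nu)$ and $h_I(x)\le0$, output $p_I$ for the first such $I$.
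\item Output $p_{I(\nu)}$.
\end{enumerate}
Let $\mathcal F$ contain the objectives of all these rules, for all $g\in\mathcal G$ and all $s:\mathcal V_{\mathcal S}\to\{\pm1\}^k$. Then
\[
|\mathcal F|\le B\cdot2^{N_0}\cdot2^{2kN_0}\cdot(2BQ+1)^{BN_0},\qquad\text{so}\qquad\log|\mathcal F|\le CB\,Q^{k-\kappa}\log Q.
\]
This gives the stated sample size, and it remains to establish \eqref{eq:goal}.

\paragraph{Part (c): Few Pairs Are Obstructed.}
Take $\mathcal S$ to be the set of segments $I$ with $\widehat{\mathsf D}[I(\nu)=I]>M/N_0$, and put $\mathcal V=\mathcal V_{\mathcal S}$. Fix an array $\beta$. Call $(x,\nu)$ \emph{obstructed} if case (3) applies and $|h_{I(\nu)}(x)|\ge1/M$.

On a given line, let $I_1<\dots<I_N$ be the segments that equal $I(\nu)$ for some obstructed pair. Choose such a pair $(x_b,\nu_b)$ for each $I_b$, and set $H_{ab}=h_{I_a}(x_b)$. Because case (2) fails for these pairs, $H$ is a ladder. Its rank is at most $B$, and $|H_{aa}|\ge1/M$. Let $\lambda_g=\max_I|\beta_{I,g}|$ and omit the groups with $\lambda_g=0$. The vectors $(\beta_{I_a,g}/\sqrt{\lambda_g})_g$ and $(\sqrt{\lambda_g}\,g(x_b))_g$ then show that $\gamma_2(H)\le1$. Proposition~\ref{prop:ladder} gives $N\le Q/M^3$.

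There are $Q^{k-1}$ lines, and none of these segments belongs to $\mathcal S$. The obstructed pairs therefore have $\widehat{\mathsf D}$-mass at most
\begin{equation}\label{eq:obstructed}
Q^{k-1}\cdot\frac Q{M^3}\cdot\frac M{N_0}=\frac1M.
\end{equation}

\paragraph{Part (c): The Minimax Step.}
Let $w$ be any distribution on pairs $(g,s)$. Define $\beta^*_{I,g}=\sum_sw(g,s)s_k(p_I)$, which satisfies $\sum_g\max_I|\beta^*_{I,g}|\le1$. Round its entries toward zero to multiples of $1/(BQ)$ to obtain an array $\beta$. This changes each sum $\sum_g\beta^*_{I,g}g(x)$ by at most $1/Q$.

Let $\psi=\psi_{\mathcal S,\beta}$, and consider the $w$-average of $f_{g,s,\psi}(x,\nu;\nu)$. By \eqref{eq:segments}, it is at most $C/Q$ in case (1). In cases (2) and (3), where the output is some $p_I$, it is at most $h_I(x)\tau(I,\nu)+C/Q$. The product $h_I(x)\tau(I,\nu)$ is nonpositive in case (2). In case (3), it is at most $C/Q$ for unobstructed pairs and at most $CM/Q$ for obstructed pairs. By \eqref{eq:obstructed},
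\[
\E_{(g,s)\sim w}\,\E_{\widehat{\mathsf D}}\,f_{g,s,\psi}(x,\nu;\nu)\le C/Q.
\]
Since $w$ was arbitrary, the minimax theorem for finite games provides a distribution $\omega$ on the rules $\psi_{\mathcal S,\beta}$ that satisfies \eqref{eq:goal}.
\end{proof}

Combining the two main theorems gives the following picture.

\begin{corollary}[Dependence on the Number of Groups]\label{cor:main}
Suppose Assumptions~\ref{ass:lower} and~\ref{ass:upper} hold. Write $L=\log(1/\eps)$, and let $\eps$ be sufficiently small.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over $B\ge L^3$ and $\delta\le1/3$, both $\SC$ and $\SCb$ are $\Theta\bigl(\eps^{-(k+2)}+\eps^{-2}\log(B/\delta)\bigr)$.
\item The bound $\SCb(\eps,1/3,B)\ge\eps^{-(k+2)+o(1)}$ holds if $B/L\to\infty$, and only if $B=\Omega(L)$.
\end{enumerate}
If Assumption~\ref{ass:oriented} also holds, then:
\begin{enumerate}[label=(\roman*),start=3]
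\item For each fixed $B$, as $\eps\to0$,
\[
k+2-\frac{C}{B^{1/3}}-o(1)\le\frac{\log\SC(\eps,1/3,B)}{L}\le k+2-\frac c{\sqrt{B\log(2B)}}+o(1).
\]
\item If $B\le c'L^2/\log^3L$ for a small constant $c'$, then $\SC(\eps,1/3,B)=o(\eps^{-(k+2)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use Theorems~\ref{thm:lower} and~\ref{thm:upper}(a), noting that $\eps^{C\sqrt{L/B}}\ge e^{-C}$ when $B\ge L^3$. Parts (ii) and (iii) follow from Theorem~\ref{thm:lower} together with Theorem~\ref{thm:upper}(b) and (c), respectively. In (iv), a small enough $c'$ makes $\eps^{c/\sqrt{B\log(2B)}}\le L^{-4}$, while $BL\le L^3$.
\end{proof}

\section{Canonical Instantiations}\label{sec:examples}

Section~5 of~\cite{LBPK} establishes the following facts for each of the first three examples below. The law class is convex, the residual is bounded, the expected residual is uniformly Lipschitz in $p$, and Assumption~3.1 of that paper holds. Lemma~\ref{lem:compare} then gives Assumption~\ref{ass:lower}, and a product grid gives Assumption~\ref{ass:upper}. For Assumption~\ref{ass:oriented}, it remains only to check that the last residual increases with the last prediction. Every part of Corollary~\ref{cor:main} then applies. The rates stated below are for $B\ge\log^3(1/\eps)$.

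\subsection{Mean, Mean Absolute Deviation}

Let $\mathcal M$ contain all laws on $[0,1]$, and let $R(p,y)=(p_1-y,\ p_2-|y-p_1|)$. The last residual has slope one in $p_2$. The sample complexity is $\Theta(\eps^{-4}+\eps^{-2}\log(B/\delta))$.

\subsection{Mean, Variance, Skewness}

Fix $h\in(0,1/4)$, and let $\mathcal M$ contain the laws on $\{0,\frac13,\frac23,1\}$ whose four atoms each have mass at least $h$. Predictions satisfy $p_2\ge h^2$, and
\[
R(p,y)=\bigl(p_1-y,\ p_2-(y-p_1)^2,\ p_3p_2^{3/2}-(y-p_1)^3\bigr).
\]
The last residual has slope $p_2^{3/2}>0$ in $p_3$. The sample complexity is $\Theta(\eps^{-5}+\eps^{-2}\log(B/\delta))$.

\subsection{Quantile, CVaR}

Fix $\tau\in(0,1)$ and $0<h<1<H$. Let $\mathcal M$ contain the laws on $[0,1]$ with density between $h$ and $H$, and let
\[
R(p,y)=\Bigl(\mathbf 1\{y\le p_1\}-\tau,\ \ p_2-p_1-\frac{(y-p_1)_+}{1-\tau}\Bigr).
\]
The last residual has slope one in $p_2$. The sample complexity is $\Theta(\eps^{-4}+\eps^{-2}\log(B/\delta))$.

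\subsection{Scalar and Vector Means}

Let $\mathcal M$ contain all laws on $\mathcal P=[0,1]^k$, and let $R(p,y)=p-y$. Products of Bernoulli laws with means $v\in[\frac14,\frac34]^k$ satisfy Assumption~\ref{ass:lower} with $\Lambda=\mathrm{Id}$ and $K=1$. Assumptions~\ref{ass:upper} and~\ref{ass:oriented} are immediate. In particular, ordinary mean multicalibration has sample complexity $\Theta(\eps^{-3}+\eps^{-2}\log(B/\delta))$.

\end{document}
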